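# The Price of Reconciling $H_\infty$- and $L_1$-Synthesis in Discrete Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [1], Ben-Tal, Boyd and Nemirovski use purified-output-based control laws to impose $H_\infty$- and $L_1$-specifications in a single convex program. In their example, one law comes close to the reference values of both gains. We ask how good such a compromise is guaranteed to be. For a stable system with $n\ge2$ states, a scalar disturbance, a scalar regulated output and positive optimal gains $\mathrm{Opt}_\infty$, $\mathrm{Opt}_1$, we prove that some law has $H_\infty$-gain at most $(1+\epsilon)\mathrm{Opt}_\infty$ and $L_1$-gain at most $C_\epsilon\sqrt{n\ln n\cdot\mathrm{Opt}_1\mathrm{Opt}_\infty}$. The bound is sharp up to powers of $\ln n$. Thus, for these systems, near-optimality in $H_\infty$ costs in the worst case a factor $n^{1/2+o(1)}$ in the $L_1$-gain. With a second regulated output, the factor can be of order $n$.

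## 1 Introduction

We work with a real time invariant system with $n$ states,

$$\begin{array}{rcl}x_{t+1}&=&Ax_t+Bu_t+Rd_t,\quad x_0=0\\ y_t&=&Cx_t+Dd_t\\ z_t&=&Ex_t+Fu_t\end{array}\tag{1.1}$$

driven by a control $u_t$ and a disturbance $d_t$. The output $y_t$ is measured, and $z_t$ is to be regulated. The *purified output* $v_t$ of [1] is the difference between $y_t$ and the output of an undisturbed copy of (1.1) fed with the same controls. By a *law* we mean a time invariant purified-output-based control law of any finite order $k$:

$$u_t=\sum_{s=0}^{k-1}H_sv_{t-s}.\tag{1.2}$$

Both the $H_\infty$-gain and the $L_1$- (peak-to-peak) gain of the closed loop are convex in the matrices $H_s$. In [1, Section 5.2], the gains are first minimized one at a time to obtain reference values, and then jointly. The final law has both disturbance-to-state gains within about 8% of their reference values. Our question is how much of this is luck: *if a law must be nearly $H_\infty$-optimal, how far from $L_1$-optimal can it be forced to be?*

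For the pair $H_2$, $H_\infty$ the corresponding question has a dimension-free answer. By results of Kaftal, Larson and Weiss [8] and of Foias and Frazho [3], the scalar Nehari problem always has a solution within a factor $\sqrt2$ of both optima. For the pair $L_1$, $H_\infty$ there are synthesis algorithms, e.g., [12]. The best a priori guarantee we know of, however, is the factor $O(n)$ implied by the inequality of Boyd and Doyle [2]. The closest work in function theory concerns interpolation by absolutely convergent power series [6, 11]. It estimates the least $\ell_1$-norm of an interpolant, without requiring that the same interpolant have nearly minimal uniform norm.

We show that for scalar closed loops the right factor is $\sqrt n$, up to logarithms, and that the factor $n$ cannot be improved for two regulated outputs.

## 2 Simultaneous bounds on the gains

The following is in force throughout.

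> **Assumption A** *The spectral radius of $A$ is less than 1, and the disturbance $d_t$ is scalar.*

For $h(\lambda)=\sum_{k\ge0}\widehat h(k)\lambda^k$, let $|h|_1=\sum_k|\widehat h(k)|$ and $|h|_\infty=\sup_{|\lambda|<1}|h(\lambda)|$. In the delay variable $\lambda$, the law $H(\lambda)=\sum_sH_s\lambda^s$ yields the $d$-to-$z$ transfer function (cf. [1, (3.11)])

$$\phi_H=T_1+T_2HT_3,\qquad T_1=EWR,\quad T_2=F+EWB,\quad T_3=D+CWR,\tag{2.3}$$

where $W=\lambda(I-\lambda A)^{-1}$. The gains and their optimal values are

$$G_p[H]=\max_i|(\phi_H)_i|_p,\qquad \mathrm{Opt}_p=\inf_HG_p[H],\qquad p\in\{1,\infty\}.\tag{2.4}$$

Clearly $G_\infty\le G_1$. When $z_t=x_t$, these gains are the criteria $d2x$ and $H_{\infty,x}$ of [1]. Below, $O(1)$ and $c$ denote positive constants, absolute unless stated otherwise.

Our main result is the following.

**Proposition 1** *For every $\epsilon\in(0,1)$ there exists $C_\epsilon$ with the following property. Let (1.1) satisfy Assumption A, with $n\ge2$, scalar $z_t$ and $\mathrm{Opt}_\infty>0$; the dimensions of $u_t$ and $y_t$ are arbitrary. Then some law satisfies*

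$$G_\infty[H]\le(1+\epsilon)\mathrm{Opt}_\infty,\qquad G_1[H]\le C_\epsilon\sqrt{n\ln n\cdot\mathrm{Opt}_1\mathrm{Opt}_\infty}.\tag{2.5}$$

In particular, $G_1[H]\le C_\epsilon\sqrt{n\ln n}\,\mathrm{Opt}_1$. Only the logarithmic factor in (2.5) can be improved, even if $1+\epsilon$ is replaced with a large constant.

**Proposition 2** *Let $n\ge5$ and $1\le r\le n/5$ be integers, and let $1\le\alpha\le n$. There exists a system (1.1) with at most $n$ states, nilpotent $A$ and scalar $d_t,u_t,y_t,z_t$ such that*

$$\tfrac12\le\mathrm{Opt}_\infty\le20,\qquad\mathrm{Opt}_1\le O(1)\,\alpha r\ln^2n,$$

*while every law with $G_\infty[H]\le\alpha\,\mathrm{Opt}_\infty$ has $G_1[H]\ge c\sqrt{nr}/\ln^4n$.*

With $r=1$, the forced loss $G_1/\mathrm{Opt}_1$ is at least $c\sqrt n/(\alpha\ln^6n)$. With $\alpha=2$, comparison with (2.5) shows that $\mathrm{Opt}_1/\mathrm{Opt}_\infty$ equals $r$ up to powers of $\ln n$. Thus the geometric mean in (2.5) is right, up to such powers, for ratios of every order between 1 and $n$.

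The restriction to scalar $z_t$ is essential. Item (i) below is a direct consequence of known results and is included for comparison.

**Proposition 3** (i) *Let (1.1) satisfy Assumption A, with $\dim z_t=\ell$ and $\mathrm{Opt}_\infty>0$, and let $\alpha\ge2\sqrt\ell$. Then some law has $G_\infty\le\alpha\,\mathrm{Opt}_\infty$ and $G_1\le\max\{2,10\sqrt\ell\,n/\alpha\}\,\mathrm{Opt}_1$.*

(ii) *For all $n\ge3$ and $\alpha\ge1$ there is such a system with $\ell=2$ in which every law with $G_\infty\le\alpha\,\mathrm{Opt}_\infty$ has $G_1\ge\frac{n-2}{4\alpha}\mathrm{Opt}_1$.*

One can also treat the two gains symmetrically. Let $\mathcal P_\ell(n)$ be the supremum of

$$\inf_H\max\{G_1[H]/\mathrm{Opt}_1,\ G_\infty[H]/\mathrm{Opt}_\infty\}$$

over systems satisfying Assumption A with at most $n$ states, $\ell$ regulated outputs and $\mathrm{Opt}_\infty>0$. For $n\ge5$,

$$c\,n^{1/4}/\ln^3n\le\mathcal P_1(n)\le O(1)(n\ln n)^{1/3},\qquad c\sqrt n\le\mathcal P_2(n)\le O(1)\sqrt n.\tag{2.6}$$

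To bound $\mathcal P_1$ from above, use a nearly $L_1$-optimal law if $\mathrm{Opt}_1/\mathrm{Opt}_\infty\le(n\ln n)^{1/3}$, and use (2.5) otherwise. The lower bound follows from Proposition 2 with $r=1$ and $\alpha=\max\{1,n^{1/4}/\ln^3n\}$. For $\mathcal P_2$, take $\alpha=3\sqrt n$ in Proposition 3.

We do not determine the exact exponent of $\mathcal P_1(n)$, and we make no claim about the order $k$ of the law in Proposition 1.

## 3 Proof of the upper bound

In this section, constants $O(1)$ may depend on $\epsilon$.

### 3.1 Reduction to interpolation

For $|w|<1$, let $\delta_w=1-|w|$ and $b_w(\lambda)=\frac{|w|}{w}\frac{w-\lambda}{1-\bar w\lambda}$, with $|w|/w=1$ when $w=0$. On the closed disk,

$$|1-b_w(\lambda)|\le\frac{2\delta_w}{|1-\bar w\lambda|},\qquad|b_w'(\lambda)|\le\frac2{\delta_w}.\tag{3.7}$$

A *Blaschke product* $\Theta$ is a finite product of such factors. Set $[h]_\Theta=\inf_{q\in H^\infty}|h-\Theta q|_\infty$. This seminorm satisfies

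$$[gh]_\Theta\le|g|_\infty[h]_\Theta,\qquad[h]_{\Theta}\le[h]_{\Theta\Theta_1},\qquad[\Theta_1h]_{\Theta\Theta_1}=[h]_\Theta.$$

We use two classical facts [5]. First, if $\deg\Theta\ge1$, the infimum is attained when $h-\Theta q$ is a suitable constant multiple of a Blaschke product of degree less than $\deg\Theta$. We call this function the *Pick solution*. Second, Hardy's inequality gives $|h|_1\le|h(0)|+\pi V(h)$, where $V(h)$ is the mean of $|h'|$ over the unit circle. Since $V(\Theta)=\deg\Theta$, the Pick solution has $|\cdot|_1$-norm at most $4[h]_\Theta\deg\Theta$.

Proposition 1 reduces to the following statement:

> (!) *Let $\deg\Theta\le n$, $n\ge2$, $|f|_1\le a$ and $[f]_\Theta\le b$, where $0<b\le a$. Then there exists $\phi\in f+\Theta H^\infty$ with $|\phi|_\infty\le(1+\epsilon)b$ and $|\phi|_1\le O(1)\sqrt{n\ln n\cdot ab}$.*

Indeed, let $\Delta=\det(I-\lambda A)$. The functions $\Delta^2(T_2)_i(T_3)_j$ are real polynomials of degree at most $2n$. If all of them vanish, then $\phi_H=T_1$, and (2.5) follows from the Boyd–Doyle inequality [2]: *a stable scalar transfer function $h$ of order $n$ satisfies $|h|_1\le(2n+1)|h|_\infty$.* Otherwise, let $\Pi$ be their greatest common divisor. The achievable closed loops are then exactly the functions $T_1+\Pi q/\Delta^2$, with $q$ a real polynomial.

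Choose achievable $\phi^1,\phi^\infty$ with

$$|\phi^1|_1<a:=2\,\mathrm{Opt}_1,\qquad|\phi^\infty|_\infty<b:=(1+\epsilon/3)\mathrm{Opt}_\infty.$$

Take $\varrho>1$ so close to 1 that $\Delta$ has no zeros in $|\lambda|\le\varrho$ and these bounds persist for $\phi^1(\varrho\lambda)$ and $\phi^\infty(\varrho\lambda)$. Let $\Theta$ have the same zeros in the open disk as $\Pi(\varrho\lambda)$, with multiplicities. Then $f(\lambda)=\phi^1(\varrho\lambda)$ satisfies $[f]_\Theta\le b$.

Apply (!) with $2n$ and $\epsilon/3$, and put $\psi(\lambda)=\phi(\lambda/\varrho)$. Neither norm increases, and $q=(\psi-T_1)\Delta^2/\Pi$ is analytic in $|\lambda|<\varrho$. Both facts remain true when we take the real parts of the Taylor coefficients of $\psi$. Since $(1+\epsilon/3)^2<1+\epsilon$, a long enough Taylor polynomial of $q$ yields (2.5).

It remains to prove (!). The Pick solution suffices if $a\ge nb$, or if $n$ is bounded in terms of $\epsilon$. So assume that $a\le nb$ and that $n$ is large, and set

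$$\eta=\epsilon/10,\qquad L=20\ln n.$$

Define the *scale* of a zero $w$ as $t_w=\ln(1/\delta_w)$, and the scale of $\lambda^k$ as $\ln(k+1)$. The plan is as follows. A bounded interpolant can be built with $\sum_kk|\widehat\phi(k)|^2\le O(1)nb^2$. If its coefficients lie on a set of scales of length $S$, the Cauchy–Schwarz inequality bounds its $|\cdot|_1$-norm by $O(1)b\sqrt{nS}$. We use $f$ to reduce $S$ to about $(a/b)\ln n$.

### 3.2 Gluing local interpolants

Let $U_w$ be the Euclidean disk $\{\lambda:|b_w(\lambda)|\le1-\frac1{2n}\}$.

**Lemma 1** *For $\lambda\in U_w$ one has $|\lambda-w|\le8n\delta_w$ and $1-|\lambda|\ge\delta_w/(8n)$. If $1\le\deg\Theta\le n$ and $U$ is the union of the $U_w$ over the zeros of $\Theta$, then $[h]_\Theta\le128n^3\max_U|h|$ for all $h\in H^\infty$.*

**Proof.** The identity $(1-|b_w|^2)|1-\bar w\lambda|^2=(1-|w|^2)(1-|\lambda|^2)$ gives $|1-\bar w\lambda|^2\le8n\delta_w(1-|\lambda|)$ on $U_w$. The first claim follows, since $|1-\bar w\lambda|$ dominates each of $\delta_w$, $1-|\lambda|$ and $|\lambda-w|$.

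Let $\psi$ be the sum of the principal parts of $h/\Theta$, so that $\Theta\psi\in h+\Theta H^\infty$. For $|\lambda|=1$,

$$\psi(\lambda)=\frac1{2\pi\imath}\oint_{\partial U}\frac{h(\zeta)\,d\zeta}{\Theta(\zeta)(\lambda-\zeta)}.$$

On $\partial U$ we have $|\Theta|\ge1/2$. By the first claim, each disk therefore contributes at most $128n^2\max_U|h|$. □

Next, fix functions $P,Q$, analytic on the closed disk, such that

$$P(0)=Q(1)=0,\qquad P(1)=Q(0)=1,\qquad|P|+|Q|/(1+\eta)\le1.$$

One can take $Q(s)=\left(\frac{1-s}{1-\vartheta s}\right)^2$ and $P(s)=s\left(\frac{1+s}2\right)^k$. Indeed, for $\vartheta<1$ close to 1 and $|\theta|\le\pi$ we have $|Q(e^{\imath\theta})|/(1+\eta)\le\min\{\kappa,O(1)\theta^2\}$ with $\kappa<1$, while $|P(e^{\imath\theta})|\le e^{-k\theta^2/8}$. For large $k$ the required inequality holds on the circle, and hence in the disk by subharmonicity.

Given functions $S_i,h_i$, $1\le i\le m$, with $|S_i|_\infty\le1$ and $|h_i|_\infty\le\beta$, we *glue* them by the recurrence

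$$\Phi_0=0,\qquad\Phi_i=\Phi_{i-1}P(S_i)+h_iQ(S_i).\tag{3.8}$$

By induction, $|\Phi_i|_\infty\le(1+\eta)\beta$. The values of $P,Q$ at 0 and 1 give

$$\Phi_j-\Phi_{j-1}=(1-S_j)g_j,\qquad\Phi_m=h_i+S_i\widetilde g_i+\sum_{j>i}(1-S_j)g_j,\tag{3.9}$$

where $|g_j|_\infty,|\widetilde g_i|_\infty\le O(1)\beta$.

**Lemma 2** *Let $\Theta=\Theta_1\cdots\Theta_m$ have degree at most $n$, and let the scales of zeros of different factors differ by at least $L$. Then $[h]_\Theta\le4\max_i[h]_{\Theta_i}$.*

**Proof.** Sort the zeros by scale and cut the list at every jump of size at least $L$. Each resulting group lies in a single factor. We may therefore assume that the factors are these groups, in increasing order.

If $j>i$ and $\Theta_i(w)=0$, then (3.7) and Lemma 1 give

$$|1-\Theta_j|\le16n^2e^{-L}\quad\text{on }U_w.\tag{3.10}$$

Let $\beta=\max_i[h]_{\Theta_i}$, and glue the Pick solutions using $S_i=\Theta_i$. By (3.9), (3.10) and Lemma 1, the result $\Phi$ satisfies $|\Phi|_\infty\le2\beta$ and $\max_i[h-\Phi]_{\Theta_i}\le O(1)n^6e^{-L}\beta\le\beta/2$.

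Repeat with $h-\Phi$, and so on. The sum of the resulting series has norm at most $4\beta$. It is congruent to $h$ modulo every $\Theta_i$, and hence modulo $\Theta$. □

### 3.3 Approximate interpolation on few scales

The *mass* of $h$ on $J\subset[0,\infty)$ is the sum of $|\widehat h(k)|$ over $\ln(k+1)\in J$. The *gaps* of a closed set $\Omega\subset[0,\infty)$ are the components of $[0,\infty)\setminus\Omega$. Put

$$\tau=\eta/10,\quad M=\lceil32/\eta\rceil,\quad\Lambda=(10M+5)L,\quad\Omega^+=\{t\ge0:\mathrm{dist}(t,\Omega)\le\Lambda\}.$$

**Lemma 3** *Let $\Omega\ni0$ be a union of at most $n^3$ compact intervals, possibly points. Let $\deg\Theta\le n$, $[f]_\Theta\le1$ and $|f|_1\le n^3$, and let $f$ have mass at most $\tau$ on each gap of $\Omega$. Then there exists $\Phi$ such that*

(a) $|\Phi|_\infty\le1+2\eta$;

(b) $[f-\Phi]_\Theta\le\eta$;

(c) $\sum_k(k+1)|\widehat\Phi(k)|^2\le O(1)n$;

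(d) *the mass of $\Phi$ outside $\Omega^+$ is at most $n^{-2}$.*

**Proof.** We omit some zeros so as to separate the others, and then average over $M$ choices of the omitted set. This is a form of the shifting device of [7].

**Step 1: Splitting the zeros.** Fix $s\in\{1,\dots,M\}$ and let $\rho=10sL$. Call a zero $w$ *near*, *omitted* or *far* according as $\mathrm{dist}(t_w,\Omega)$ is less than $\rho$, lies in $[\rho,\rho+5L]$, or exceeds $\rho+5L$. Let $\Theta^{(s)}$ be the Blaschke product of the omitted zeros.

Sort the near zeros by scale and cut them into *blocks* at the jumps of size at least $L$. The far zeros whose scales lie in one gap of $\Omega$ form a *band*. The intervals of scales spanned by distinct blocks and bands are at least $L$ apart.

For a block $\mathcal C$ with largest scale $t$, let $S_{\mathcal C}$ be its Blaschke product. Let $\gamma$ be the Pick solution for $f$ modulo $S_{\mathcal C}$, and set $h_{\mathcal C}(\lambda)=\gamma((1-e^{-t-L})\lambda)$. Since $|\gamma'(\lambda)|\le1/(1-|\lambda|)$,

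$$|h_{\mathcal C}-\gamma|\le8ne^{-L}\quad\text{on }U_w,\ w\in\mathcal C.\tag{3.11}$$

For a band in the gap $(t',t'')$, where possibly $t''=\infty$, let $\sigma=t'+\rho+5L$. The scales of the band lie between $\sigma$ and $t''-15L$. Write $\zeta_w=w/|w|$, so that $|\lambda-\zeta_w|\le9ne^{-\sigma}$ on $U_w$.

Link two zeros of the band when $|\zeta_w-\zeta_{w'}|\le e^{2L-\sigma}$, and call the connected components *clusters*. Split $f=f^-+f^0+f^+$ into the terms with scales below, inside and above $(t',t'')$. For each cluster $\mathcal C$, choose $w_{\mathcal C}\in\mathcal C$ and set

$$S_{\mathcal C}=\prod_{w\in\mathcal C}\frac{1+b_{\varrho\zeta_w}}2,\quad\varrho=1-e^{L-\sigma},\qquad h_{\mathcal C}\equiv f^-(w_{\mathcal C}).$$

On $U_w$, $w\in\mathcal C$, we have

$$|S_{\mathcal C}|\le9ne^{-L},\qquad|f^--h_{\mathcal C}|\le n^4e^{-13L},\qquad|f^+|\le n^3\exp\{-e^{15L}/(16n)\}.\tag{3.12}$$

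The first bound follows from $b_{\varrho\zeta}(\zeta)=-1$ and (3.7). For the second, $f^-$ has Lipschitz constant at most $n^3e^{\sigma-15L}$, and the union of these $U_w$ has diameter at most $ne^{2L-\sigma}$. For the third, $f^+$ involves only powers $k\ge e^{t''}/2$, while $1-|\lambda|\ge e^{15L-t''}/(8n)$. As $|f(w_{\mathcal C})|\le1$ and $|f^0|_\infty\le\tau$, we also get $|h_{\mathcal C}|\le1+2\tau$.

**Step 2: Gluing.** Call blocks and clusters *pieces*. List the blocks and bands by increasing scale, taking the clusters within a band in any order. Let $\Phi^{(s)}$ be the result of (3.8) for this list of at most $n$ pieces. It satisfies (a).

If $w$ belongs to a piece preceding $\mathcal C$, then

$$|1-S_{\mathcal C}|\le16n^2e^{-L}\quad\text{on }U_w.\tag{3.13}$$

For a block $\mathcal C$ this is (3.10). For a cluster it follows from (3.7), because for $w'\in\mathcal C$ and $\lambda\in U_w$ the quantity $|1-\varrho\bar\zeta_{w'}\lambda|$ is at least

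- $e^{2L-\sigma}/2$, if $w$ is in the same band;
- $e^{5L-\sigma}/(8n)$ otherwise, since then $t_w\le\sigma-5L$.

Now combine (3.9) and (3.11)–(3.13). Modulo the Blaschke product of a block, $f-\Phi^{(s)}$ is congruent to a function bounded by $O(1)n^3e^{-L}$ on the disks $U_w$ of that block. On the disks of a band, the same bound holds for $f-f^0-\Phi^{(s)}$. Lemmas 1 and 2 give

$$[f-\Phi^{(s)}]_{\Theta/\Theta^{(s)}}\le4\left(\tau+O(1)n^6e^{-L}\right)\le5\tau.\tag{3.14}$$

**Step 3: Bounding the coefficients.** Both $V(S_{\mathcal C})$ and $V(h_{\mathcal C})$ are at most the number of zeros in $\mathcal C$. Differentiating (3.8) and using $|P|\le1$ gives

$$|\Phi_i'|\le|\Phi_{i-1}'|+O(1)(|S_i'|+|h_i'|).$$

Hence $V(\Phi_i)\le O(1)n$. Since $\sum_kk|\widehat h(k)|^2\le|h|_\infty V(h)$, the function $\Phi^{(s)}$ satisfies (c).

Associate with a block the interval $I_{\mathcal C}=[\min t_w,\max t_w+L]$, and with a cluster the point $I_{\mathcal C}=\{\sigma-L\}$. These sets lie within distance $\Lambda-L$ of $\Omega$, and their left endpoints are nondecreasing along our list. With $|\cdot|_2$ the $H^2$-norm,

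$$|S_{\mathcal C}'|_\infty,\ |h_{\mathcal C}'|_\infty\le2ne^{\max I_{\mathcal C}},\qquad|1-S_{\mathcal C}|_2^2\le2(1-S_{\mathcal C}(0))\le2ne^{-\min I_{\mathcal C}}.$$

Let $(t_1,t_2)$ be a gap of $\Omega^+$. For some $i$, the first $i$ pieces have $\max I_{\mathcal C}\le t_1-L$ and the others have $\min I_{\mathcal C}\ge t_2+L$. Consequently,

$$|\Phi_i'|_2^2\le|\Phi_i'|_\infty V(\Phi_i)\le O(1)n^3e^{t_1-L},\qquad|\Phi^{(s)}-\Phi_i|_2^2\le O(1)n^3e^{-t_2-L},$$

the latter by (3.9). If $t_2=\infty$, then $\Phi^{(s)}=\Phi_i$.

By Cauchy–Schwarz, the mass of $\Phi_i$ above $t_1$ and the mass of $\Phi^{(s)}-\Phi_i$ below $t_2$ are each at most $O(1)n^{3/2}e^{-L/2}$. There are at most $n^3$ gaps, so $\Phi^{(s)}$ satisfies (d).

**Step 4: Averaging.** Let $\Phi=M^{-1}\sum_s\Phi^{(s)}$. It inherits (a), (c) and (d) by convexity. By (3.14),

$$f-\Phi^{(s)}=p_s+(\Theta/\Theta^{(s)})q_s,\qquad|p_s|_\infty\le5\tau,$$

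where $[q_s]_{\Theta^{(s)}}=[f-\Phi^{(s)}-p_s]_\Theta\le4$.

Zeros omitted for different $s$ have scales at least $5L$ apart. Put $\Theta_*=\prod_s\Theta^{(s)}$ and $q=\sum_s(\Theta_*/\Theta^{(s)})q_s$. Modulo $\Theta^{(s)}$ only the $s$-th term of $q$ survives, so Lemma 2 gives $[q]_{\Theta_*}\le16$. Therefore

$$[f-\Phi]_\Theta\le5\tau+M^{-1}[(\Theta/\Theta_*)q]_\Theta\le5\tau+16/M\le\eta.\qquad□$$

### 3.4 Completing the proof

Let $b_l=\eta^lb$ for $l=0,1,\dots$ Scan the coefficients of $f$ in order, and mark a scale whenever the mass accumulated since the previous mark exceeds $\tau b_l/2$. Together with 0, the marks form a set $X_l$ of at most $O(1)a/b_l$ points. On each gap of $X_l$, the mass of $f$ is at most $\tau b_l/2$.

Set $f_0=f$, $\Omega_0=X_0$ and $\Omega_l=\Omega_{l-1}^+\cup X_l$. As long as $b_l>b/n$, apply Lemma 3 to $f_l/b_l$ and $\Omega_l$. Let $\Psi_l$ be $b_l$ times the resulting function, and put $f_{l+1}=f_l-\Psi_l$. By (b), $[f_{l+1}]_\Theta\le b_{l+1}$.

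The length of $\Omega_l^+$ is at most

$$\sum_{j\le l}2(l-j+1)\Lambda\,\mathrm{Card}\,X_j\le O(1)(a/b_l)\ln n.$$

Its components have length at least 1, so the same bound holds for the sum of $1/(k+1)$ over $\ln(k+1)\in\Omega_l^+$. By (c), (d) and Cauchy–Schwarz,

$$|\Psi_l|_1\le O(1)\sqrt{n\ln n\cdot ab_l}.\tag{3.15}$$

The hypotheses of Lemma 3 hold at each step, by induction:

- The set $\Omega_l$ has at most $O(1)a/b_l\le O(1)n^2\le n^3$ components.
- By (3.15), $|f_l|_1\le n^2b\le n^3b_l$.
- A gap of $\Omega_l$ lies in a gap of $X_l$ and misses every $\Omega_j^+$, $j<l$. So $f_l$ has mass at most $\tau b_l/2+2bn^{-2}\le\tau b_l$ there.

At the first $l$ with $b_l\le b/n$, let $\gamma$ be the Pick solution for $f_l$; then $|\gamma|_1\le4b$. The function $\phi=\gamma+\sum_{j<l}\Psi_j$ belongs to $f+\Theta H^\infty$ and satisfies

$$|\phi|_\infty\le\frac{1+2\eta}{1-\eta}\,b\le(1+\epsilon)b.$$

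Summing the geometric series (3.15) proves (!), and with it Proposition 1. □

## 4 Examples where the gains conflict

### 4.1 Example 1: A scalar closed loop

We prove Proposition 2, starting with a finite model. For a function $\psi$ on a finite abelian group, let $\|\psi\|$ be the sum of the moduli of its Fourier coefficients. Let $\|\psi\|_\circ$ be the same sum without the constant term.

The construction uses a unimodular function of small norm whose high powers have uniformly small Fourier coefficients. Such functions are classical in the study of operating functions [9], and related obstructions appear in Méla's work on almost idempotent measures [10]. Random nodes were used for a different extremal problem in [6].

**Lemma 4** *Let $n\ge5$, $1\le\alpha\le n$, and let $1\le m\le n$ be an integer. There exist*

- *an integer $N$ with $\ln N\le O(1)\ln^{5/2}n$;*
- *a set $Z$ of at most $4m$ nonreal $N$-th roots of unity, closed under conjugation;*
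- *a real polynomial $g$ of degree less than $N$, with $g(Z)=\{0,1\}$ and $|g|_1\le O(1)\alpha\ln^2n$,*

*such that every function $\psi$ on the $N$-th roots of unity with $|\psi|\le20\alpha$ everywhere and $|\psi-g|\le1/8$ on $Z$ satisfies $\|\psi\|_\circ\ge c\sqrt{m/\ln N}$.*

**Proof.** Let $\nu=\lceil4\ln n\rceil$, $J=\lceil\log_2(512\alpha)\rceil$ and $d=\nu J$. Let $c_1,\dots,c_d$ list each of $1,2,4,\dots,2^{J-1}$ exactly $\nu$ times, and let $q_1<\dots<q_d$ be the first $d$ primes exceeding 3. Let $T$ be the least power of 2 with $T\ge\pi\nu(1+\ln q_d)$, and set

$$p=2^{J+1}T,\qquad\omega=e^{2\pi\imath/p},\qquad X=\prod_j\mathbf Z_{q_j}.$$

The group $\mathbf Z_3\times\mathbf Z_p\times X$ is cyclic. Denote its order by $N$ and identify it with the $N$-th roots of unity. Since $d\le O(1)\ln^2n$ and $\ln q_d\le O(1)\ln d$, the bound on $\ln N$ holds, and $p\le O(1)\alpha\ln^2n$.

Let $I_j\subset\mathbf Z_{q_j}$ be an interval of $(q_j-1)/2$ points, and put $\xi(x)=\sum_jc_j\mathbf 1_{I_j}(x_j)$. Summing geometric progressions gives $\|\mathbf 1_{I_j}\|\le1+\ln q_j$. Hence

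$$\|\omega^{\xi}\|\le\prod_j\Big(1+\frac{2\pi c_j}p(1+\ln q_j)\Big)\le e.\tag{4.16}$$

In contrast, *for $T<|k|\le p/2$, all Fourier coefficients of $\omega^{k\xi}$ have modulus at most $1/n$.* Indeed, at least $\nu$ indices $j$ satisfy $|k|c_j/p\in[1/4,1/2]$. For these, the $j$-th factor of $\omega^{k\xi}$ is $1+(\zeta-1)\mathbf 1_{I_j}$ with $|\zeta|=1$ and $\Re\zeta\le0$. Its mean has modulus at most $\sqrt{0.6^2+0.4^2}<3/4$.

The nonconstant coefficients of $\mathbf 1_{I_j}$ come in conjugate pairs, so by Parseval's identity their moduli are at most $1/\sqrt8$. Thus every coefficient of this factor has modulus at most $3/4$. The other factors have coefficients of modulus at most 1, and $(3/4)^\nu\le1/n$.

Define $g$ on the group by

$$g(1,y,x)=\frac{\omega^{y+\xi(x)}-1}{\omega-1},\qquad g(-1,-y,-x)=\overline{g(1,y,x)},\qquad g(0,y,x)=0.$$

Its Fourier coefficients are real, and $\|g\|\le2p$ by (4.16). They are the coefficients of the required polynomial.

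By Hoeffding's inequality and a union bound, there exist $x^1,\dots,x^m\in X$ with the following property. For every character $\chi$ of $\mathbf Z_p\times X$ and $s\in\{0,1\}$, the mean of $\chi(s-\xi(x),x)$ over these points is within $\delta=O(1)\sqrt{\ln N/m}$ of its mean over $X$. Let $Z$ consist of the points $(1,s-\xi(x^i),x^i)$, $s\in\{0,1\}$, and their negatives. At these points $g=s$.

Given $\psi$ as in the statement, let $K=\|\psi\|_\circ$ and

$$\Psi(s)=\operatorname{mean}_{x\in X}\psi(1,s-\xi(x),x),\qquad s\in\mathbf Z_p.$$

By the choice of $Z$, $|\Psi(1)-\Psi(0)|\ge3/4-2\delta K$.

The Fourier coefficients of $\Psi$ with $|k|>T$ have total modulus at most $K/n$. The remaining part of $\Psi$ is a trigonometric polynomial of degree at most $T$, bounded by $20\alpha+K/n$ on the $p$-point grid. By Bernstein's inequality, it is bounded by twice this amount on the whole circle, and its derivative is at most $T$ times larger. Since $p\ge1024\alpha T$,

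$$|\Psi(1)-\Psi(0)|\le\frac{2K}n+\frac{4\pi T}p\Big(20\alpha+\frac Kn\Big)\le\frac14+\frac{3K}n.$$

Hence $K\ge1/(4\delta+6/n)$, as required. □

**Proof of Proposition 2.** Apply Lemma 4 with $m=\lfloor(n-1)/(4r)\rfloor\ge n/(10r)$. We place $r$ copies of the model at widely separated scales.

Let $\varrho=2^{-1/N}$ and

$$\widetilde g(\lambda)=4\lambda^N(1-\lambda^N)g(\lambda/\varrho).$$

Then $|\widetilde g|_1\le16|g|_1$, $\widetilde g(0)=\widetilde g(1)=0$, and $\widetilde g(\varrho\zeta)=g(\zeta)$ whenever $\zeta^N=1$. For a large integer $K$, set

$$f(\lambda)=\sum_{j=1}^r\widetilde g(\lambda^{K^j}),\qquad\lambda_j(e^{\imath\theta})=\varrho^{1/K^j}e^{\imath\theta/K^j},\quad-\pi<\theta\le\pi.$$

As $K\to\infty$, the power $\lambda_j(\zeta)^{K^i}$ tends to 1 for $i<j$ and to 0 for $i>j$. Thus, for large $K$, we have $|f(\lambda_j(\zeta))-g(\zeta)|\le1/8$ for all $j$ and all $\zeta\in Z$.

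The *nodes* $\lambda_j(\zeta)$, $\zeta\in Z$, number at most $n-1$ and are closed under conjugation. Let $\Pi$ be the monic polynomial with these zeros, and let $f_*$ be the remainder of $f$ modulo $\Pi$. Consider the system with $y=d$ and

$$z=\lambda(f_*d+\Pi u).$$

It has a real realization with nilpotent $A$ and at most $n$ states. Its closed loops are exactly the functions $\lambda\phi$, where $\phi$ is a real polynomial agreeing with $f$ at the nodes. In particular,

$$\mathrm{Opt}_1\le|f|_1\le O(1)\alpha r\ln^2n,\qquad\mathrm{Opt}_\infty\ge7/8.$$

To bound $\mathrm{Opt}_\infty$ from above, let $\ell_\zeta(s)=N^{-1}\sum_{k=0}^{N-1}(s/\zeta)^k$. By Parseval's identity, $\sum_{\zeta^N=1}|\ell_\zeta(s)|^2\le4$ for $|s|\le1/\varrho$. Hence

$$\sum_{\zeta\in Z}f(\lambda_j(\zeta))\,\ell_\zeta(\lambda^{K^j}/\varrho)^2$$

interpolates $f$ at the $j$-th family of nodes and has uniform norm at most $9/2$.

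The scales of different families separate as $K\to\infty$. Lemma 2, with its degree bound enlarged if necessary, therefore gives an interpolant at all nodes of norm at most 18. Take a Fejér mean of high order, correct its small errors at the nodes by Lagrange interpolation, and take real parts of the coefficients. This shows $\mathrm{Opt}_\infty\le20$.

Finally, let $\phi$ be a polynomial interpolant with $|\phi|_\infty\le20\alpha$. Lemma 4 applies to each of the functions

$$\phi\circ\lambda_j=\sum_k\widehat\phi(k)\,e_{k/K^j},\qquad e_\kappa(e^{\imath\theta})=\varrho^\kappa e^{\imath\kappa\theta},$$

restricted to the $N$-th roots of unity. Summing geometric progressions gives $\|e_\kappa\|_\circ\le O(1)\ln N$. Also, $\|e_\kappa\|_\circ\to0$ both as $\kappa\to0$ and as $\kappa\to\infty$.

We can thus choose $K$ so large that, for every $k$, at most one $j$ has $\|e_{k/K^j}\|_\circ>1/r$. Then

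$$cr\sqrt{m/\ln N}\le\sum_{j=1}^r\|\phi\circ\lambda_j\|_\circ\le O(1)\,|\phi|_1\ln N,$$

whence $|\phi|_1\ge c\sqrt{nr}/\ln^4n$. □

### 4.2 Example 2: Two regulated outputs

**Proof of Proposition 3.** (i) If $\mathrm{Opt}_1<\alpha\,\mathrm{Opt}_\infty$, a nearly $L_1$-optimal law suffices. So let $\mathrm{Opt}_1\ge\alpha\,\mathrm{Opt}_\infty$.

Some law makes the usual (Euclidean) $H_\infty$-norm of the closed loop less than $2\sqrt\ell\,\mathrm{Opt}_\infty$. By [4], a strict $H_\infty$-bound achieved by a finite-dimensional stabilizing controller is also achieved by one of order at most $n$. By the Boyd–Doyle inequality, the resulting $L_1$-gain is less than

$$(4n+1)\,2\sqrt\ell\,\mathrm{Opt}_\infty\le10\sqrt\ell\,(n/\alpha)\,\mathrm{Opt}_1.$$

Since $A$ is stable, this closed loop has the form (2.3) with $H$ stable and rational (the Youla parameterization). A long Taylor polynomial of $H$ gives the required law.

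(ii) Let $k=n-2$. Choose $0=r_0<w_1<r_1<\dots<w_k<r_k<1$ successively, each point so close to 1 that $\Theta=\prod_jb_{w_j}$ satisfies $|\Theta(r_j)|>1/2$ for all $j$. The values $\Theta(r_j)$ are real and alternate in sign.

Consider the stable system with $n$ states given by

$$y=d,\qquad z^1=2\alpha\lambda u,\qquad z^2=\lambda\Theta\,(d-u).$$

Its closed loop is $\phi_H=\lambda\,[2\alpha H;\,(1-H)\Theta]$, so $\mathrm{Opt}_\infty>0$. The law $H=0$ shows that $\mathrm{Opt}_\infty\le1$, and the law $H=1$ shows that $\mathrm{Opt}_1\le2\alpha$.

If $G_\infty[H]\le\alpha\,\mathrm{Opt}_\infty$, then $|H|_\infty\le1/2$. Hence $(1-H)\Theta$ takes values of alternating sign and modulus at least $1/4$ at $r_0,\dots,r_k$. The variation of a power series on $[0,1]$ is at most its $|\cdot|_1$-norm, so

$$G_1[H]\ge\frac k2\ge\frac{n-2}{4\alpha}\,\mathrm{Opt}_1.\qquad□$$

Item (ii) also holds for the full-state criteria $d2x$ and $H_{\infty,x}$ of [1]. Take $z^1,z^2$ as two of the states, and scale the remaining $k$ states, which are driven by $d-u$, so that their $L_1$-gains under $H=0$ are at most 1. The same proof then applies.
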